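\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{result}{Main Results}

\def \mbr {{\mathbb R}}
\def \mcb {{\mathscr B}}
\def \mce {{\mathscr E}}
\def \mcn {{\mathscr N}}
\def \WF {\operatorname{WF}}
\def \eps {\epsilon}
\def \la {\lambda}
\def \p {\partial}

\begin{document}
\title{An order barrier for microlocal neural networks and nonlinear waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of accuracy with which a network of depth $M$ can approximate the small amplitude response of a semilinear wave equation in three space dimensions. The linear layers may be any finite sums and products of compactly supported Fourier integral operators and wave propagators. The activations may be any smooth functions or paraproducts. If the quadratic part of the nonlinearity does not vanish identically on the measurement set, the best possible error for sources of size $\eps$ is of order $\eps^{M+2}$, whatever the number of units. Picard iteration attains it. For networks that vary with $\eps$ in a uniformly controlled family, gaining any power of $\eps$ forces the number of units or the norms of the layers to grow like a power of $1/\eps$. The proof compares the dimensions of two sets in phase space.
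\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
Write $z=(t,x)\in\mbr\times\mbr^3$ and let $P=\p_t^2+c^2(x)\Delta$. Here $\Delta$ is the positive Laplacian, and $c$ is smooth and lies between two positive constants. We study the equation
\begin{equation}\label{eqnon}
\begin{gathered}
Pu(z)+F(z,u(z))=f(z),\quad t<T,\\
u(z)=0,\quad t\le 0,
\end{gathered}
\end{equation}
where $F$ is smooth, real valued and $O(u^2)$ at $u=0$. Sources are placed, and waves are recorded, in a bounded open set $V\subset(0,T)\times\mbr^3$. The source-to-solution map $f\mapsto u|_V$ is the data in the inverse problems initiated by Kurylev, Lassas and Uhlmann \cite{KLU}.

Uhlmann and Wang \cite{UW} proposed to fit this map by networks that alternate between linear propagation and a local nonlinearity. Their first network is the Picard iteration. At depth $M$ they bound its error by $C\eps^{M+1}$ on sources of norm $\eps$ \cite[Theorem 5.1]{UW}. They then pass to phase space, where many units are connected through learned canonical relations and are activated by paraproducts. In both constructions a layer buys one power of $\eps$.

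Could a better choice of layers buy more? Counting degrees does not exclude this, since one smooth activation already produces every power of its input. In fact, for the ordinary differential equation $u''+F(t,u)=f$, each layer can \emph{double} the order (Proposition \ref{propode}). We prove that waves allow no such acceleration.

We call a network \emph{microlocal} if its linear maps are finite sums of products of operators that preserve smoothness and have Lagrangian wave front relations, and its activations are smooth functions or multilinear pseudodifferential operators. All kernels of the linear maps are compactly supported. The definition is in Section \ref{sec-net}. The layers need not be causal, they may be connected by arbitrary skip connections, and they may be designed with full knowledge of $c$ and $F$.

\begin{result}
Suppose that $F$ vanishes to order $m\ge2$ at $u=0$ and that $\p_u^mF(\cdot,0)$ is not identically zero on $V$. Fix $M\ge1$ and put
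\[
\nu=(M+1)(m-1)+1 .
\]
\begin{enumerate}
\item The Picard network, which has depth $M$ and one unit per level, has error $O(\eps^\nu)$.
\item No microlocal network of depth $M$ has error $o(\eps^\nu)$. For each such network, the error on the sources $\eps f$ is at least $c_f\eps^\nu$ for small $\eps$, for an open dense set of smooth $f$.
\item In a moderate family of such networks (Section \ref{sec-net}), a network of size $K$ has worst case error at least $K^{-\kappa}\eps^\nu$, with $\kappa$ independent of $K$ and $\eps$. The size controls both the number of units and the norms of the layers.
\end{enumerate}
\end{result}

The precise statements are Proposition \ref{propite} and Theorem \ref{thmmain}. For $m=2$, the estimate of \cite{UW} can therefore be improved by one power of $\eps$ and no further. Moreover, any two consecutive depths are separated. Accuracy $O(\eps^{M+3})$ takes $M+1$ units at depth $M+1$, whereas at depth $M$ it takes size at least a power of $1/\eps$. A power of $1/\eps$ is also sufficient (Proposition \ref{propwide}). The microlocal hypothesis cannot be dropped: with arbitrary continuous linear maps on $C^\infty$, one level reaches every order (Proposition \ref{propsidon}). We do not treat nonsmooth activations such as ReLU, and we do not determine the best $\kappa$.

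The reason for the barrier is geometric. A pair of wave packets on $\mbr^4$ is labelled by a point of a $16$-dimensional space. An activation can make two packets interact only if the preceding layers bring them to the same place, or to zero frequency. The symplectic structure confines such pairs to a set of dimension $12$. On the other hand, equation \eqref{eqnon} couples packets placed at the corners of a broken light ray, and two packets at different corners range over at least $13$ dimensions. So on a generic broken ray the network cannot start working at two places at once. It has to take in the packets one at a time, and each of them costs a level.

Picard iteration has since been used to prove upper bounds for neural operators by Furuya, Taniguchi and Okuda \cite{FTO} and by Schaeffer \cite{Sc}. Upper bounds for nonlinear waves are in \cite{MV}, and architectures modeled on Fourier integral operators are in \cite{KDD,Yi}. The lower bounds of Lanthaler and Stuart \cite{LS} and of \cite{Sc} count parameters, in the worst case over a class of operators or of nonlinearities. Yu et al.\ \cite{Yu} separate depth $k$ from depth $2k^3+8$ for a specially constructed ReLU operator network, in the spirit of Telgarsky \cite{Te}. Our bound concerns each individual medium and consecutive depths, and the linear layers may have infinite rank. We know of no earlier depth bound of this kind. The nearest classical analogue is that an explicit Runge--Kutta method has order at most its number of stages \cite{Bu}. There too the obstruction is the tallest tree in an expansion. In that setting the available operations are prescribed. Here they are free, and the task is to show that no sum of shorter trees built from \emph{other} operators equals the tall one.

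We borrow several tools. Probing multilinear terms with several small sources comes from \cite{KLU}, and the wave packet description of operators from C\'ordoba and Fefferman \cite{CF}. Lemma \ref{lemsard} follows Yomdin's approach to the Sard theorem \cite{Yo}.

Section \ref{sec-ite} contains the upper bound, and Section \ref{sec-net} defines the networks. We compute the response of the medium along broken rays in Section \ref{sec-ray}, and that of a network in Sections \ref{sec-col} and \ref{sec-tree}. The lower bound is proved in Section \ref{sec-main}. Section \ref{sec-ex} gives the three constructions mentioned above.

\section{The order of the iteration scheme}\label{sec-ite}
Throughout, $s>1$ is fixed, $a_r=\p_u^rF(\cdot,0)$, and
\begin{equation}\label{eqF}
a_r\equiv0\ \text{ for } r<m,\qquad a_m\not\equiv0\ \text{ on } V,\qquad m\ge2 .
\end{equation}
Choose $\chi\in C_0^\infty(\mbr^4)$ equal to $1$ near $J^+(\overline V)\cap J^-(\overline V)$, where causality refers to the metric $-dt^2+c^{-2}dx^2$. Let $Q=\chi P^{-1}\chi$, with $P^{-1}$ the causal inverse. Then $Q:H^\sigma\to H^{\sigma+1}$ is bounded, see \cite{DUV} or \cite[Section 7]{UW}.

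The space $H^{s+1}(\mbr^4)$ is an algebra, and $u\mapsto\chi F(\cdot,u)$ is smooth on it by the Moser estimates \cite[Chapter 13]{Ta}. By the implicit function theorem, the equation
\begin{equation}\label{eqfix}
u=Qf-QF(\cdot,u)
\end{equation}
defines a smooth map $u=L(f)$ from a neighborhood of $0$ in $H^s$ to $H^{s+1}$. If $f$ is supported in $V$, finite speed of propagation shows that $L(f)$ agrees on $V$ with the solution of \eqref{eqnon}.

\begin{prop}\label{propite}
Let $u^{(0)}=Qf$ and $u^{(j+1)}=Qf-QF(\cdot,u^{(j)})$. If $\|f\|_{H^s}\le\eps$ and $\eps$ is small, then
\[
\|L(f)-u^{(M)}\|_{H^{s+1}}\le C_M\eps^{\nu},\qquad \nu=(M+1)(m-1)+1.
\]
\end{prop}
\begin{proof}
For small $u,w\in H^{s+1}$, \eqref{eqF} and the Moser estimates give
\[
\|QF(\cdot,u)-QF(\cdot,w)\|\le C(\|u\|+\|w\|)^{m-1}\|u-w\|
\]
in the norm of $H^{s+1}$. Both $L(f)$ and the iterates are $O(\eps)$. Hence $L(f)-u^{(0)}=O(\eps^m)$, and each iteration gains a factor $C\eps^{m-1}$.
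\end{proof}

For a smooth map $\Phi$ we write
\[
\Phi_k(f_1,\dots,f_k)=\p_{\eps_1}\cdots\p_{\eps_k}\Phi(\eps_1f_1+\dots+\eps_kf_k)\big|_{\eps_1=\dots=\eps_k=0},
\]
and we extend this form complex multilinearly. Differentiating \eqref{eqfix} expresses $L_k$ as a sum over rooted trees with leaves $Qf_1,\dots,Qf_k$. An inner vertex has $r\ge m$ children and acts by
\begin{equation}\label{eqvertex}
(w_1,\dots,w_r)\longmapsto -Q(a_rw_1\cdots w_r).
\end{equation}
The numbers $r-1$ add up to $k-1$. So a tree of $L_\nu$ has at most $M+1$ inner vertices, with equality exactly when each of them has $m$ children.

\section{Microlocal networks}\label{sec-net}
\subsection{The architecture}
An operator $A$ on $\mbr^4$ with compactly supported Schwartz kernel $k(z,z')$ is \emph{of Lagrangian type} if
\begin{itemize}
\item $\WF(k)$ lies in a finite union of closed conic Lagrangian submanifolds of $T^*\mbr^8\setminus0$, possibly with boundary, and
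\item $\WF(k)$ contains no point $(z,z';\zeta,0)$.
\end{itemize}
The second condition ensures that $A$ preserves smoothness. After cutoffs, the class contains smooth kernels, finite convolution stencils, point sensors, changes of variables, pseudodifferential operators, Fourier integral operators, and the causal inverse for every smooth wave speed as above. No transversality is assumed when such operators are composed.

An \emph{activation} takes real functions $w_1,\dots,w_r$ either to $\sigma(z,w_1(z),\dots,w_r(z))$, where $\sigma$ is smooth, or to
\begin{equation}\label{eqmulti}
\mcb(w_1,\dots,w_r)(z)=\int e^{iz\cdot(\xi_1+\dots+\xi_r)}b(z,\xi_1,\dots,\xi_r)\prod_{i=1}^r\widehat w_i(\xi_i)\,d\xi_i ,
\end{equation}
where $b\in S^\mu_{1,0}(\mbr^4\times\mbr^{4r})$ for some $\mu\ge0$. Pointwise products have the form \eqref{eqmulti}. So do the paraproducts of \cite[Section 8]{UW} and their iterates $T_{w_1}T_{w_2}\cdots T_{w_{r-1}}w_r$, because $\xi_r$ dominates all the frequencies on the support of their symbols.

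A \emph{microlocal network} $\mcn$ of depth $M$ has finitely many units on the levels $0,1,\dots,M$. The only unit on level $0$ is the source $f\in C_0^\infty(V)$. An \emph{affine expression} is a smooth bias plus a finite sum of terms $A_l\cdots A_1w$, where $w$ is a unit and the $A_i$ are of Lagrangian type. A unit on level $j\ge1$ is an activation applied to affine expressions in units on levels below $j$. The output $\mcn(f)$ is an affine expression in all the units.

We take all units real; a complex unit is a pair of real ones. We assume that biases and activations vanish for $z$ outside a ball $\Omega$, and that the kernels are supported in $\Omega\times\Omega$. The iterate $u^{(M)}$ is a microlocal network of depth $M$. We measure the error in a weak norm:
\[
\mce(\mcn,\eps)=\sup\big\{\|L(f)-\mcn(f)\|_{L^2(V)}:\ f\in C_0^\infty(V),\ \|f\|_{H^s}\le\eps\big\}.
\]

\subsection{The linear layers in phase space}
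For $p=(z,\zeta)\in\mbr^8$ and $0<h\le1$, let
\[
g_p(y)=\exp\big(i(y-z)\cdot\zeta/h-|y-z|^2/2h\big),\qquad \omega=\sum_j d\zeta_j\wedge dz_j .
\]
We shall use only the following two properties of a linear layer $A$ with kernel $k$.

\smallskip
\noindent(A1) There is $B\ge1$ such that $|\widehat k(\xi,\xi')|\le C\langle(\xi,\xi')\rangle^B$ everywhere, and $|\widehat k(\xi,\xi')|\le C_N\langle\xi\rangle^{-N}$ for all $N$ when $|\xi|\ge B|\xi'|$.

\smallskip
\noindent(A2) For each $R$ there are finitely many smooth maps $(\alpha,\beta):[0,1]^8\to\mbr^8\times\mbr^8$, called charts, with $\alpha^*\omega=\beta^*\omega$ and with the following property. If $|q|,|p|\le R$ and $(q,p)$ is at distance at least $\rho\in(0,1]$ from their images, then
\[
|(Ag_p,g_q)|\le C_{N,R}(\rho)h^N\quad\text{for all } N .
\]

Property (A1) implies $\|Aw\|_{H^j}\le C_j\|w\|_{H^{j+\mu}}$ for $j\ge0$, with $\mu$ depending only on $B$. The operators \eqref{eqmulti} satisfy the analogous multilinear bound.

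\begin{lemma}\label{lemlayer}
Operators of Lagrangian type satisfy \textup{(A1)} and \textup{(A2)}.

Suppose further that $k$ is a Lagrangian or paired Lagrangian distribution associated with $\Gamma$, where $\Gamma$ is a closed conic Lagrangian or the union of a cleanly intersecting pair, and contains no point $(z,z';\zeta,0)$. Then $C_{N,R}(\rho)$ is bounded by a polynomial in $1/\rho$. For fixed $\Gamma$, orders and support, the constants are controlled linearly by seminorms of $k$.
\end{lemma}
\begin{proof}
The directions in which $\widehat k$ does not decay rapidly form the projection of $\WF(k)$ \cite[Proposition 8.1.3]{Ho}. This gives (A1).

Over a compact set, the unit sphere bundle of each Lagrangian is covered by finitely many smooth images of a cube. Multiply the covectors by a parameter in $[0,2R+2]$, add a chart for the zero section, and reverse the sign of the second covector. This produces charts with $\alpha^*\omega=\beta^*\omega$. Now $(Ag_p,g_q)$ is the pairing of $k$ with a Gaussian packet on $\mbr^8$. If the center of that packet is outside $\WF(k)$ and the zero section, there is a cutoff $\psi$ equal to $1$ near its base point such that $\widehat{\psi k}$ decays rapidly in a cone around its frequency. The Gaussian tails, in position and in frequency, are exponentially small. So the pairing is $O(h^\infty)$, locally uniformly, and (A2) follows by compactness.

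For the second part, choose finitely many first order pseudodifferential operators $X_i$ whose principal symbols $x_i$ vanish on $\Gamma$ and satisfy $\max_i|x_i|\ge c\operatorname{dist}(\cdot,\Gamma)^2$ on the unit sphere bundle over a large ball. This is possible because a clean pair is locally $\{u=w=0\}\cup\{v=w=0\}$ in suitable coordinates, where one takes the functions $w_i$ and $u_iv_j$. By iterated regularity, $X_i^Nk\in H^{s_0}$ for all $N$ and a fixed $s_0$; see \cite[Section 25.1]{Ho} and \cite{GU,DUV}.

At a bounded point at distance at least $\rho$ from $\Gamma$ and from the zero section, some $|x_i|$ is at least $c\rho^2$ on the unit covectors in a conic neighborhood of aperture $c'\rho^2$. Carry out $N$ steps of the elliptic parametrix construction for $X_i^N$ in that neighborhood. This involves finitely many derivatives of cutoffs at scale $\rho^2$ and finitely many divisions by $x_i$. So the decay of $\widehat{\psi k}$ used above holds with constants polynomial in $1/\rho$ and linear in $\|k\|_{H^{s_0}}+\|X_i^Nk\|_{H^{s_0}}$. For the Gaussian tails use $e^{-c\rho^4/h}\le C_N(h/\rho^4)^N$.
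\end{proof}

The second part applies to smooth kernels, to pseudodifferential and Fourier integral operators, and, by the theorem of Melrose and Uhlmann \cite{MU}, to $Q$.

\subsection{Families of networks}
Consider a family of networks of depth $M$, each of which is assigned a number $K\ge2$, its \emph{size}. A quantity is \emph{moderate} if it is at most $K^\kappa$, with one exponent $\kappa$ for the whole family. A quantity that also depends on $\rho$ is moderate if it is at most $(K/\rho)^\kappa$. The exponent may depend on indices such as $N$, $R$ or the order of a derivative. The family is called \emph{moderate} if the following hold.
\begin{enumerate}
\item The ball $\Omega$, the numbers $B$, the lengths of the products $A_l\cdots A_1$, and the numbers $r,\mu$ in \eqref{eqmulti} are bounded over the family.
\item The numbers of units, of arguments of an activation, and of terms in an affine expression are moderate.
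\item The $C^j$ norms of the biases, the seminorms of the symbols $b$, the constants in (A1) and (A2), and the number and the $C^j$ norms of the charts are moderate.
\item The derivatives of order $j$ of each $\sigma(z,w)$ are bounded by $(K(1+|w|))^{\kappa_j}$.
\end{enumerate}
The canonical relations may vary from one network to the next, and their number may grow with $K$.

\section{Nonlinear interactions along broken light rays}\label{sec-ray}
Put $J=M+1\ge2$. Let $\ell(x,x')$ be the distance in the metric $c^{-2}dx^2$, and for $y=(t,x)$, $y'=(t',x')$ set
\[
\gamma(y,y')=t-t'-\ell(x,x').
\]
Let $W\subset V$ be a small open set on which $a_m\neq0$. By Hadamard's construction \cite[Chapter 4]{Fr}, for $y,y'\in W$ with $x\ne x'$ the kernel of $Q$ is
\begin{equation}\label{eqhad}
E(y,y')=U(y,y')\,\delta(\gamma(y,y'))+E_1(y,y'),
\end{equation}
where $\gamma$ and $U>0$ are smooth and $E_1$ is locally bounded.

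We place wave packets at the corners of a broken light ray in $W$. The parameters are
\[
\theta=(t_1,\ x_1,\dots,x_J,\ \la_1,\dots,\la_{J-1},\ \zeta_0,\zeta_{J+1}),\qquad \la_j>0,\quad \zeta_0,\zeta_{J+1}\in\mbr^4 .
\]
The corners $y_j=(t_j,x_j)$ are determined by $\gamma(y_{j+1},y_j)=0$. Define
\[
\Xi_j=\p_{y_j}\sum_{l=1}^{J-1}\la_l\gamma(y_{l+1},y_l),\qquad 1\le j\le J,
\]
where the $y_l$ are treated as independent variables in the differentiation. Put
\begin{gather*}
p_0=(y_1,\zeta_0),\qquad p_1=(y_1,\Xi_1-\zeta_0),\qquad p_j=(y_j,\Xi_j)\quad(1<j<J),\\
p_J=(y_J,\Xi_J-\zeta_{J+1}),\qquad p_{J+1}=(y_J,\zeta_{J+1}).
\end{gather*}
The packets at $p_0,\dots,p_J$ will be inputs, and the packet at $p_{J+1}$ will test the output.

Fix $\theta^*$ for which all $y_j$ lie in $W$, the $x_j$ are distinct, and the broken geodesic $x_1x_2\cdots x_J$ changes direction at each of $x_2,\dots,x_{J-1}$. Let $\Theta$ be a small closed ball around $\theta^*$. By the strict triangle inequality, for $\theta\in\Theta$ and $i\ne j$,
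\begin{equation}\label{eqnull}
\gamma(y_j,y_i)=0\quad\text{only if } j=i+1 .
\end{equation}

\begin{lemma}\label{lemrank}
Let $0\le i<j\le J$ and $(i,j)\neq(0,1)$. Then the map $\theta\mapsto(p_i,p_j)$ has rank at least $13$.
\end{lemma}
\begin{proof}
The two packets sit at $y_{i'}$ and $y_j$, where $i'=\max(i,1)<j$. Use $t_{i'}$ as a parameter in place of $t_1$. Then $t_{i'},x_{i'},x_j$ are $7$ independent components of the map. It suffices to find, for each of the two covectors, variations of rank at least $3$ that fix the other covector and both base points.

If $i'=1$, vary $\zeta_0$. If $i'>1$, vary $x_{i-1}$ and $\la_{i-1}$. In the pair $(p_i,p_j)$ this changes only the summand $\la_{i-1}(1,-\p_x\ell(x_i,x_{i-1}))$ of $\Xi_i$. The covector $\p_x\ell(x_i,x_{i-1})$ is the direction of the geodesic arriving from $x_{i-1}$, so this summand is a submersion onto an open part of the light cone, which has dimension $3$. In the same way, for the covector of $p_j$ vary $\zeta_{J+1}$ if $j=J$, and vary $x_{j+1}$ and $\la_j$ if $j<J$.
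\end{proof}

So for each such pair there is a coordinate projection $\pi_{ij}:\mbr^{16}\to\mbr^{13}$ such that $\pi_{ij}(p_i,p_j)$ is part of a coordinate system near $\theta^*$. After shrinking $\Theta$, we have for every Borel set $S\subset\mbr^{13}$
\begin{equation}\label{eqpull}
|\{\theta\in\Theta:\pi_{ij}(p_i,p_j)\in S\}|\le C|S| .
\end{equation}

Take $\chi_0\in C_0^\infty(W)$ equal to $1$ near all the corners $y_j(\theta)$, $\theta\in\Theta$, and define
\[
f_j=P(\chi_0g_{p_j})\quad(0\le j\le J),\qquad f_*=P\chi_0,\qquad \varphi=P^t(\chi_0g_{p_{J+1}}).
\]
These functions are supported in $V$. For $\Phi=L$ or $\Phi=\mcn$, let
\begin{equation}\label{eqtest}
I_\Phi(\theta,h)=\int\Phi_\nu(f_0,\dots,f_J,f_*,\dots,f_*)\,\varphi\,dz ,
\end{equation}
where $f_*$ occurs $\nu-J-1=J(m-2)$ times.

\begin{prop}\label{propray}
There are $c_0,h_0>0$ such that $|I_L(\theta,h)|\ge c_0h^{(3J+1)/2}$ for all $\theta\in\Theta$ and $h\le h_0$.
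\end{prop}
\begin{proof}
Expand $L_\nu$ in trees as in \eqref{eqvertex}. The leaves are $Qf_j=\chi_0g_{p_j}$ and $Qf_*=\chi_0$. The operator $Q$ at the root cancels against $P^t$, so $\chi_0g_{p_{J+1}}$ becomes one more factor at the root. Up to an error $O(h^\infty)$ we may cut off each packet to a small fixed neighborhood of its corner, these neighborhoods being disjoint.

A tree now contributes zero if two packets at different corners are attached to one vertex. There are $J$ corners and at most $J$ inner vertices. So in each remaining tree the inner vertices correspond bijectively to the corners, and each has $m$ children. Such a tree contributes
\begin{equation}\label{eqtree}
(-1)^J\int e^{i\Psi(w)/h}\,\psi(w)\prod_{j=1}^Ja_m(w_j)\prod_{i\to j}E(w_j,w_i)\,dw_1\cdots dw_J .
\end{equation}
Here the last product runs over the $J-1$ edges between inner vertices, directed towards the root. The cutoff $\psi$ equals $1$ near $y=(y_1,\dots,y_J)$, and
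\[
\Psi(w)=\sum_j\Xi_j\cdot(w_j-y_j)+\frac i2\sum_jn_j|w_j-y_j|^2,
\]
with $n_1=n_J=2$ and $n_j=1$ otherwise.

Insert \eqref{eqhad}. The edges form a tree, so each delta function can be used to eliminate the time variable of its lower vertex. A term with $l$ delta functions is therefore $O(h^{(4J-l)/2})$, by taking absolute values. By \eqref{eqnull}, we have $l=J-1$ only for the chain $1\to2\to\dots\to J$ with a delta function on every edge. All other terms are $O(h^{(3J+2)/2})$.

Chains do occur. They differ only in how the copies of $f_*$ are distributed, $m-2$ to each vertex, so they all give the same integral. Its leading part is an integral over the manifold
\[
Y=\{w:\gamma(w_{j+1},w_j)=0,\ 1\le j<J\},\qquad\dim Y=3J+1,
\]
with a smooth density that does not vanish at $y$. By definition, $(\Xi_1,\dots,\Xi_J)$ is conormal to $Y$ at $y$. Thus $\Psi|_Y$ vanishes to second order at $y$, and $\operatorname{Im}\Psi\ge\frac12|w-y|^2$. Rescale the coordinates on $Y$ by $h^{1/2}$. The integral becomes $h^{(3J+1)/2}(c(\theta)+o(1))$ uniformly on $\Theta$, where $c(\theta)$ is the density at $y$ times $\det\big((\Psi|_Y)''/2\pi i\big)^{-1/2}$. This is continuous in $\theta$ and never zero.
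\end{proof}

\section{Estimates of collision sets}\label{sec-col}
We now show that few pairs of packets can meet at an activation. Compositions of canonical relations may be very degenerate, so we need a statement of Sard type with no rank assumption.

\begin{lemma}\label{lemsard}
Let $D\subset\mbr^n$ be a closed box with coordinates $(x,x')\in\mbr^q\times\mbr^{n-q}$. Suppose that
\[
dx_1\wedge\dots\wedge dx_q=\sum_{j=1}^{j_0}dG^j_1\wedge\dots\wedge dG^j_q\quad\text{on } D,
\]
where the functions $G^j_i$ have $C^{2n+1}$ norm at most $H$, with $H\ge1$. Then for $0<\rho\le1$
\[
\big|\{x:\ \text{there is } x' \text{ with } (x,x')\in D \text{ and } \max_j|G^j_1(x,x')|\le3\rho\}\big|\le CH^q\rho^{1/2},
\]
where $C$ depends only on $D$ and $j_0$.
\end{lemma}
\begin{proof}
Put $k=2n$. Divide $D$ into $O(\delta^{-n})$ boxes of diameter at most $\delta=\rho^{1/k}$. On one such box $D'$, replace $G^j_i$ by its Taylor polynomial $\widetilde G^j_i$ of degree $k$. The error is at most $CH\rho$ in $C^1$. The contribution of $D'$ to our set is contained in the projection $S$ of
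\[
Z=\{(x,x')\in D':\max_j|\widetilde G^j_1|\le C H\rho\}.
\]
We use three standard facts on semialgebraic families \cite{vdD}: they admit semialgebraic sections, a semialgebraic map is $C^1$ off a set of lower dimension, and the number of connected components is bounded within a family. Treat the box, the threshold and all polynomial coefficients as parameters. We obtain a section $\iota:S\to Z$ of the projection, which is $C^1$ on an open set $S'\subset S$ of full measure. For every polynomial map $G:\mbr^n\to\mbr^q$ of degree at most $k$, the fibers of $G\circ\iota$ have at most $C$ components. A point with nonzero Jacobian is isolated in its fiber, so the area formula gives
\begin{equation}\label{eqarea}
\int_{S'}|\iota^*(dG_1\wedge\dots\wedge dG_q)|\le C|G(Z)| .
\end{equation}
For $G=\widetilde G^j$ the right side is at most $CH^q\rho$. The form
\[
dx_1\wedge\dots\wedge dx_q-\sum_jd\widetilde G^j_1\wedge\dots\wedge d\widetilde G^j_q
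\]
has coefficients $O(H^q\rho)$ in the basis of coordinate $q$-forms. Applying \eqref{eqarea} to coordinate maps, we see that its pullback also has total mass $O(H^q\rho)$. Since $\iota$ is a section, we conclude that $|S|\le CH^q\rho$. There are $O(\rho^{-1/2})$ boxes, and the lemma follows.
\end{proof}

In the rest of this section and in the next, constants are independent of $h$ and of the centers of the packets. They depend on $\rho$ only where this is indicated. An $h$-dependent function $w$ is \emph{tempered} if $\|w\|_{H^k}\le C_kh^{-\mu_k}$ for all $k$. It is \emph{negligible} if $\|w\|_{H^k}\le C_{k,N}(\rho)h^N$ for all $k,N$. Linear layers preserve both properties. An operator \eqref{eqmulti} with tempered arguments has a tempered value, which is negligible if one of the arguments is.

Each constant below is bounded by a polynomial in finitely many of the quantities listed at the end of Section \ref{sec-net} and, where indicated, in $1/\rho$. The radii and the exponents $\mu_k$ depend only on $M$, $m$, $\Theta$ and the data in item (1) there. Thus \emph{in a moderate family all the constants are moderate.}

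\begin{prop}\label{propcol}
Let $A=A_l\cdots A_1$ and $A'=A'_{l'}\cdots A'_1$ be products of operators with kernels supported in $\Omega\times\Omega$ that satisfy \textup{(A1)} and \textup{(A2)}. Fix $R_0$. For each $\rho\in(0,1]$ there is a compact set $Z(\rho)\subset\mbr^{16}$ such that:
\begin{enumerate}
\item $|\pi Z(\rho)|\le C\rho^{1/2}$ for every coordinate projection $\pi:\mbr^{16}\to\mbr^{13}$;
\item if $|p|,|p'|\le R_0$ and $(p,p')\notin Z(\rho)$, then $\mcb(Ag_p,A'g_{p'},w_3,\dots,w_r)$ is negligible for every operator \eqref{eqmulti} and all tempered $w_3,\dots,w_r$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: expansion in packets.} We have $w=c\,h^{-6}\int(w,g_q)g_q\,dq$ with an absolute constant $c$. Let $w=A_1g_p$ with $|p|\le R$. We claim that the part of the integral over $|q|\ge R'$ is negligible, for some $R'$ depending on $R,B,\Omega$.

If $|\xi|\ge2B(R+1)/h$, then $\widehat w(\xi)=O(|\xi|^{-\infty})$ uniformly in $h$. Indeed, input frequencies $|\xi'|\le|\xi|/B$ are controlled by (A1), and for the others $|\widehat g_p(\xi')|\le Ce^{-|\xi'|/4}$. Also $w$ is tempered and supported in $\Omega$. Let $q=(z,\zeta)$ be large. Use the support of $w$ if $|z|\ge|q|/2$, and Plancherel's formula if $|\zeta|\ge|q|/2$. In both cases $|(w,g_q)|\le C_N(h/|q|)^N$. Since $\|g_q\|_{H^k}\le C(\langle q\rangle/h)^k$, the claim follows.

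Iterating, and writing $q_0=p$, we get modulo a negligible function
\begin{equation}\label{eqchain}
Ag_p=c^lh^{-6l}\int_{|q_i|\le R_i}\ \prod_{i=1}^l(A_ig_{q_{i-1}},g_{q_i})\ g_{q_l}\,dq_1\cdots dq_l .
\end{equation}
Each matrix element is bounded by a fixed power of $1/h$. The same formula holds for $A'g_{p'}$.

\emph{Step 2: two packets at an activation.} Let $q=(z,\zeta)$ and $q'=(z',\zeta')$ be bounded, with $|z-z'|>\rho$ and $|\zeta-\zeta'|>\rho$. We claim that $\mcb(g_q,g_{q'},w_3,\dots,w_r)$ is negligible.

Cutting off the two packets to balls of radius $\rho/3$ causes a negligible error. The kernel of $\mcb$ is smooth off the total diagonal. Its derivatives are bounded by powers of the inverse distance to that diagonal and decay rapidly at infinity. So on the supports of the cutoffs they are bounded by powers of $1/\rho$. One of $|\zeta|,|\zeta'|$ exceeds $\rho/2$. Integrate by parts in the variable of that packet. Each step gains $h^{1/2}$, costs a power of $1/\rho$, and does not differentiate $w_3,\dots,w_r$. This proves the claim.

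\emph{Step 3: the collision set.} Apply (A2) with $R$ the largest radius in Step 1. Choose a chart $(\alpha_i,\beta_i)$ for each $A_i$ and a chart $(\alpha'_i,\beta'_i)$ for each $A'_i$. Each has its own variable in $[0,1]^8$. Let $D$ be the box of all these variables together with $(p,p')\in[-R_0,R_0]^{16}$. Write $\alpha_l=(z,\zeta)$ and $\alpha'_{l'}=(z',\zeta')$. Let $\phi$ be the vector function on $D$ consisting of
\[
p-\beta_1,\qquad\alpha_i-\beta_{i+1}\ \ (i<l),\qquad p'-\beta'_1,\qquad\alpha'_i-\beta'_{i+1}\ \ (i<l'),
\]
and of one of the two differences $z-z'$, $\zeta-\zeta'$. Define $Z(\rho)$ as the union, over all these choices, of the projections to $(p,p')$ of the sets $\{\max_j|\phi_j|\le3\rho\}$.

Suppose $(p,p')\notin Z(\rho)$. Insert \eqref{eqchain} for $A$ and for $A'$ into $\mcb$. At each point of the domain of integration, either some matrix element is at most $C_N(\rho)h^N$ by (A2), or Step 2 applies to $q_l$ and $q'_{l'}$. This proves (2).

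\emph{Step 4: its measure.} Fix one choice in Step 3. Write $\equiv$ for equality of $2$-forms on $D$ modulo sums of terms $d\phi_j\wedge d\psi$, where $\pm\psi$ is a component of $p$, of $p'$ or of a chart. If $X=(y,\eta)$ and $\widetilde X=(\tilde y,\tilde\eta)$ are maps into $\mbr^8$, then
\[
X^*\omega-\widetilde X^*\omega=d(\eta-\tilde\eta)\wedge dy+d\tilde\eta\wedge d(y-\tilde y).
\]
Hence
\[
p^*\omega\equiv\beta_1^*\omega=\alpha_1^*\omega\equiv\beta_2^*\omega=\dots=\alpha_l^*\omega=d\zeta\wedge dz,
\]
and similarly $p'^*\omega\equiv d\zeta'\wedge dz'$. It follows that
\begin{equation}\label{eqiso}
p^*\omega+p'^*\omega-d\eta\wedge dy\equiv0 ,
\end{equation}
where $(y,\eta)=(z,\zeta+\zeta')$ if $\phi$ includes $z-z'$, and $(y,\eta)=(z+z',\zeta)$ if it includes $\zeta-\zeta'$.

The left side of \eqref{eqiso} is the pullback, under $(p,p',y,\eta)$, of a constant symplectic form $\varpi$ on $\mbr^{24}$. Multiplication by $\varpi$ maps the constant $11$-forms on $\mbr^{24}$ onto the constant $13$-forms. This is the linear Lefschetz isomorphism \cite[Proposition 1.2.30]{Hu}. In particular, the volume form of the $13$ coordinates $x=\pi(p,p')$ is a multiple of $\varpi$. Pulling back to $D$, we obtain
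\[
dx_1\wedge\dots\wedge dx_{13}=\sum_j dG^j_1\wedge\dots\wedge dG^j_{13}.
\]
The number of terms is bounded in terms of $l,l'$. Each $G^j_1$ is a component of $\phi$, and the other $G^j_i$ are fixed linear combinations of components of $p$, $p'$ and the charts. Apply Lemma \ref{lemsard} and sum over the choices in Step 3. This proves (1).
\end{proof}

\section{The response of a network}\label{sec-tree}
\begin{prop}\label{propnet}
Let $\mcn$ be a microlocal network of depth $M$. For each $\rho\in(0,1]$ there is a set $\Theta(\rho)\subset\Theta$ of measure at most $C\rho^{1/2}$ such that
\[
|I_\mcn(\theta,h)|\le C_N(\rho)h^N\qquad\text{for all } \theta\in\Theta\setminus\Theta(\rho),\ 0<h\le1,\ N\ge0 .
\]
In a moderate family, $C$ and $C_N(\rho)$ are moderate.
\end{prop}
\begin{proof}
Differentiate the network at $f=0$, using the chain rule at the activations $\sigma$ and the Leibniz rule at the activations $\mcb$. This writes $\mcn_\nu(f_0,\dots,f_J,f_*,\dots,f_*)$ as a finite sum of rooted trees, of moderate number in a moderate family. The leaves are the $f_j$, copies of $f_*$, and values of affine expressions at $f=0$. The edges carry products of linear layers. Each inner vertex comes from one activation and carries an operator \eqref{eqmulti}. For a pointwise activation, this operator is the product of the children times a derivative of $\sigma$ evaluated at $f=0$. A path from a leaf to the root meets at most $M$ inner vertices.

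Call the leaves $f_0,\dots,f_J$ \emph{marked}. A subtree without marked leaves is a smooth function independent of $\theta$ and $h$. Call a subtree \emph{simple} if it has exactly one marked leaf. Freezing all arguments but one in \eqref{eqmulti} gives a pseudodifferential operator of order $\mu$, with seminorms bounded in terms of those of $b$ and of the frozen arguments. So by Lemma \ref{lemlayer}, a simple subtree with marked leaf $f_i$ delivers to its parent a function $Ag_{p_i}$. Here $A$ is independent of $\theta$ and $h$, and it is a product of boundedly many operators satisfying (A1) and (A2). (We enlarge $\Omega$ slightly to cut off the pseudodifferential factors.)

We claim that every tree has a vertex with two simple children whose marked leaves $f_i,f_j$ satisfy $\{i,j\}\ne\{0,1\}$. Suppose not. Call a vertex a \emph{junction} if at least two of its children contain marked leaves. At a junction with no other junction below it, all such children are simple. So there are exactly two of them, and they contain $f_0$ and $f_1$. There is thus only one such junction, and all junctions lie on the path from it to the root. At each later junction, the children off this path that contain marked leaves are simple, so there is exactly one of them. There are $M+2$ marked leaves, hence $M+1$ junctions on one path. This is impossible at depth $M$, and the claim follows.

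In each tree choose such a vertex, with $i<j$, and apply Proposition \ref{propcol} to its two simple children. Its other children are tempered. If $(p_i,p_j)\notin Z(\rho)$, the value at this vertex is negligible, and then so are the value of the whole tree and its pairing with $\varphi$. By \eqref{eqpull}, the remaining parameters $\theta$ have measure at most
\[
C|\pi_{ij}Z(\rho)|\le C\rho^{1/2}.
\]
Take the union of these sets over all trees.
\end{proof}

\section{The lower bound theorem}\label{sec-main}
\begin{theorem}\label{thmmain}
Let $V\subset(0,T)\times\mbr^3$ be bounded and open, $s>1$ and $M\ge1$. Assume that
\begin{enumerate}
\item $c$ is smooth and bounded above and below by positive constants;
\item $F$ is smooth and satisfies \eqref{eqF}.
\end{enumerate}
Put $\nu=(M+1)(m-1)+1$.

\textup{(a)} For every microlocal network $\mcn$ of depth $M$, there is an open dense set of $f\in C_0^\infty(V)$ for which
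\[
\liminf_{\eps\to0+}\ \eps^{-\nu}\|L(\eps f)-\mcn(\eps f)\|_{L^2(V)}>0 .
\]

\textup{(b)} There is $\eps_0>0$ with the following property. For every moderate family of networks of depth $M$ there is $\kappa>0$ such that each member $\mcn$ of size $K$ satisfies
\[
\mce(\mcn,\eps)\ge K^{-\kappa}\eps^\nu\qquad\text{for all } 0<\eps\le\eps_0 .
\]
\end{theorem}

Together with Proposition \ref{propite}, part (a) identifies $\nu$ as the optimal order at depth $M$. A network with at most $M$ nonlinear units can be arranged in $M$ levels. So the Picard network also has the best order for its number of units. In part (b) the network may be chosen after $\eps$ is known. An error at most $\eps^{\nu+\delta}$ then requires $K\ge\eps^{-\delta/\kappa}$.

\begin{proof}[Proof of Theorem \ref{thmmain}]
(a) Choose $\rho$ so small that $|\Theta(\rho)|<|\Theta|$, and pick $\theta\in\Theta\setminus\Theta(\rho)$. Use Proposition \ref{propnet} with $N\ge(3J+3)/2$ and Proposition \ref{propray}. For small $h$ they give
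\begin{equation}\label{eqgap}
|I_L(\theta,h)-I_\mcn(\theta,h)|\ge\tfrac12c_0h^{(3J+1)/2}.
\end{equation}
So the symmetric form $L_\nu-\mcn_\nu$, with values restricted to $V$, is not zero. By polarization, the continuous polynomial $f\mapsto(L_\nu-\mcn_\nu)(f,\dots,f)|_V$ is not zero on real $f\in C_0^\infty(V)$. It is therefore nonzero on an open dense set. For $f$ in this set, the smooth $L^2(V)$-valued function $\eps\mapsto L(\eps f)-\mcn(\eps f)$ has a nonzero Taylor coefficient of order at most $\nu$. This proves (a).

(b) Choose $\eps_0\le1$ so that the derivatives of $L$ up to order $\nu+1$ are bounded on the ball $\|f\|_{H^s}\le\eps_0$. The constants in Proposition \ref{propnet} are moderate. So \eqref{eqgap} holds with $\rho=K^{-\kappa_1}$ and $h=K^{-\kappa_2}$, where first $\kappa_1$ and then $\kappa_2$ is chosen large. With this $h$, all Sobolev norms of the $f_j$ and of $\varphi$ are moderate.

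Split these functions into real and imaginary parts, polarize, and normalize. We obtain real $f,\varphi_0\in C_0^\infty(V)$ with $\|f\|_{H^s}\le1$ and $\|\varphi_0\|_{L^2}\le1$, and with all Sobolev norms of $f$ moderate, such that the function
\[
e(\tau)=\int\big(L(\tau f)-\mcn(\tau f)\big)\varphi_0\,dz
\]
satisfies $|e^{(\nu)}(0)|\ge K^{-\kappa_3}$. By induction on the levels, each $\tau$-derivative of each unit has moderate Sobolev norms for $|\tau|\le1$. After increasing $\kappa_3$ we therefore have $|e^{(\nu+1)}|\le K^{\kappa_3}$ on $[0,\eps_0]$.

There is $c_\nu\in(0,1)$ such that every polynomial $q$ of degree at most $\nu$ satisfies $\sup_{[0,\delta]}|q|\ge c_\nu\delta^\nu|q^{(\nu)}(0)|$. By Taylor's formula, for $\delta\le\eps$,
\[
\mce(\mcn,\eps)\ge\sup_{[0,\delta]}|e|\ge c_\nu\delta^\nu K^{-\kappa_3}-\delta^{\nu+1}K^{\kappa_3}.
\]
Take $\delta=\frac12c_\nu K^{-2\kappa_3}\eps$. Since $K\ge2$, the remaining constants can be absorbed into $\kappa$.
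\end{proof}

Part (a) persists if one measures only frequencies $|\zeta|>R$ of a localized error, as is done in \cite[Section 10]{UW}. Let $\psi\in C_0^\infty(V)$ satisfy $\psi a_m\not\equiv0$, and choose $W$ inside $\{\psi a_m\ne0\}$. The proof shows that, for generic $f$, the function $\psi(L(\eps f)-\mcn(\eps f))$ has a nonzero Taylor coefficient of order at most $\nu$. That coefficient has compact support, so its Fourier transform cannot vanish for all $|\zeta|>R$.

\section{Networks beyond the barrier}\label{sec-ex}
We finish with three constructions that mark the limits of Theorem \ref{thmmain}. The first shows that polynomial growth of the size is the right scale in part (b).

\begin{prop}\label{propwide}
Let $N\ge3$ be an integer and $\delta=\min(1,(s-1)/2)$. There is a moderate family of networks $\mcn^K$ of depth one and size $K$, $K\ge2$, such that $\mce(\mcn^K,\eps)\le C(\eps^2K^{-\delta}+\eps^N)$ for small $\eps$.
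\end{prop}
\begin{proof}
Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of a cube containing the support of $\chi$ in its interior, ordered by frequency. Let $f^K=\sum(f,e_l)\chi e_l$, summed over the $O(K^4)$ frequencies of length at most $K$. Then $\|f-f^K\|_{H^{s-\delta}}\le CK^{-\delta}\|f\|_{H^s}$.

The space $H^{s+1-\delta}$ is an algebra. So by \eqref{eqvertex}, for $k\ge2$ the form $L_k$ is bounded from $(H^{s-\delta})^k$ to $H^{s+2-\delta}\subset H^{s+1}$. Hence
\[
Qf+\sum_{k=2}^{N-1}\frac1{k!}L_k(f^K,\dots,f^K)
\]
has the stated error, even in $H^{s+1}$. On $V$, the sum is a single polynomial activation applied to the functions $(f,\chi e_l)\chi$. These are images of $f$ under smooth kernels with moderate norms. The coefficients $L_k(\chi e_{l_1},\dots,\chi e_{l_k})$ of the polynomial also have moderate norms. Lemma \ref{lemlayer} shows that the family is moderate.
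\end{proof}

The second shows that some condition on the linear layers is needed. It uses the greedy construction of Sidon sequences, see \cite{HR}.

\begin{prop}\label{propsidon}
Allow as linear layers all continuous operators on $C^\infty(\mbr^4)$ with compactly supported kernels. Then for every $N$ there is a network of depth one, with two nonlinear units, whose error is $O(\eps^{N+1})$.
\end{prop}
\begin{proof}
Choose integers $0<n_0<n_1<\cdots$ such that a multiset $I$ of $N$ indices is determined by the sum $n_I=\sum_{l\in I}n_l$. At step $l$ at most $N^2l^{2N-1}$ values are excluded, so we can arrange $n_l=O(l^{2N})$.

With $e_l$ as above, put $c_0=1$, $c_l=(f,\chi e_l)$ for $l\ge1$, and $c_I=\prod_{l\in I}c_l$. The Taylor polynomial of $L$ of degree $N$ has the form $\sum_Ic_Iv_I$. Here the $v_I$ are smooth and supported in the support of $\chi$, and each Sobolev norm of $v_I$ grows polynomially in $\max I$.

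Take $\psi\in C_0^\infty(\mbr)$ whose $2\pi$-translates sum to $1$, and $\chi_1\in C_0^\infty(\mbr^4)$ equal to $1$ on $\operatorname{supp}\psi\times\{0\}$. The $c_l$ decay rapidly, so $w=\chi_1\sum_lc_le^{in_lt}$ is a continuous affine function of $f$ with values in $C^\infty$. The two units are the real and imaginary parts of $w^N$. The functional
\[
\Lambda_I(v)=\frac1{2\pi}\int\psi(t)v(t,0)e^{-in_It}\,dt
\]
satisfies $\Lambda_I(w^N)=m_Ic_I$, where $m_I\ge1$ is a multinomial coefficient. We also have $|\Lambda_I(v)|\le C_kn_I^{-k}\|v\|_{C^k}$ for every $k$, and $n_I\ge\max I$. Thus $v\mapsto\sum_Im_I^{-1}\Lambda_I(v)v_I$ is continuous on $C^\infty$, and it sends $w^N$ to the Taylor polynomial.
\end{proof}

The third shows that there is no such barrier when space variables are absent, although the Picard expansion then contains the same trees. The argument is a variant of Fer's product expansion \cite{Fe}.

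\begin{prop}\label{propode}
Consider $u''+F(t,u)=f$ on $[0,T]$ with $u(0)=u'(0)=0$, where $F$ is smooth and $F(t,0)=0$. There is a network of depth $M$ with smooth pointwise activations, whose linear layers are built from multiplications and $\int_0^t$, and whose uniform error for $\|f\|_\infty\le\eps$ is $O(\eps^{2^M})$.
\end{prop}
\begin{proof}
Let $N=2^M$, and let $X$ be the vector of monomials $u^i(u')^j$ with $0\le i+j<N$. Since $u,u'=O(\eps)$, Taylor expansion of $F$ gives
\[
X'=(G_0(t)+f(t)G_1)X+O(\eps^N),
\]
with matrices $G_0,G_1$ independent of $f$. Let $S'=G_0S$ and $S(0)=I$. Then $X=SYX(0)+O(\eps^N)$, where $Y'=H_0Y$, $Y(0)=I$ and $H_0=fS^{-1}G_1S$. Put $Y_0=I$ and
\[
R_j=\int_0^tH_j,\qquad H_{j+1}=(I+R_j)^{-1}H_jR_j,\qquad Y_{j+1}=Y_j(I+R_j).
\]
Each step takes one level, after the activation is cut off away from $R_j=0$. By induction, $H_j=O(\eps^{2^j})$, and $Z_j=Y_j^{-1}Y$ solves $Z_j'=H_jZ_j$ with $Z_j(0)=I$. Hence $Y=Y_M+O(\eps^N)$. The output is the $u$-component of $SY_MX(0)$.
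\end{proof}

\end{document}
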